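# Total Independence and Generic Uncoupledness

Claude

*Autonomous unpublished manuscript*

## Abstract

Two variables $a$ and $b$ are *totally independent* if they are independent given every subset of the remaining variables. They are *totally uncoupled* if the domain splits into two independent parts that separate them. The first property implies the second in strictly positive binary distributions, but not in general. We ask whether, for variables with finitely many values, the failure is the exception or the rule. Two formulations are studied.

In the first, $b$ is added to a generic distribution of the other variables, and we obtain an exact criterion in terms of the numbers of values. For binary $a$ and $r$ further variables with $d$ values each, total independence forces total uncoupledness iff $(d+1)^r\ge 2d^r-1$.

In the second, the entire distribution is generic among those in which $a$ and $b$ are totally independent. For binary $a$ and $b$ and large $d$, almost none of these distributions uncouple the two variables when $r\le 0.69d$, and almost all do when $r\ge 1.15d$.

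## 1 Introduction

A belief network can be built one connected component at a time, provided that we know which variables belong together. An expert can seldom say this directly. It is easier to say that one variable carries no information about another, whatever else has been observed.

Geiger and Heckerman (1990) formalized both statements. Variables $a$ and $b$ of a domain $U$ are *totally independent* if they are independent given $Z$ for every $Z\subseteq U\setminus\{a,b\}$. Otherwise they *interact*. They are *totally uncoupled* if $U$ splits into two marginally independent sets with $a$ on one side and $b$ on the other. Otherwise they are *coupled*. Total uncoupledness is equivalent to disconnectedness in minimal belief networks, and it implies total independence. Geiger and Heckerman (1990, 1998) proved the converse for strictly positive binary distributions and for regular Gaussian distributions. A single three-valued variable can make the converse fail (Geiger and Heckerman, 1993).

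Suppose we are told that two variables in a multi-valued domain are totally independent. Should we expect them to be uncoupled? Both properties have measure zero, so the question concerns the relative sizes of two null sets. We give it two meanings.

In the first formulation, we fix a distribution of all variables except $b$ and consider every way of adding $b$. We show that, outside a null set of distributions, the numbers of values determine a set of variables called the *core*. Any $b$ that is totally independent of $a$ is totally independent of the core, and a suitable such $b$ interacts with every remaining variable. For example, when $a$ is binary, two ternary variables leave room for a coupled $b$, while three generically do not.

In the second formulation, we compare the dimensions of the two null sets. This is harder, because a large family of solutions may have nongeneric marginals. We give one sufficient condition for the coupled distributions to dominate and another for the uncoupled ones to dominate. If the numbers of values of $a$ and $b$ are fixed and all other variables have $d$ values, these conditions locate the transition to within a constant factor as $d$ grows.

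Several earlier results are related. Meek (1995) showed that almost every discrete distribution represented by a given network has only the independencies displayed in that network. There the network is given, whereas here only the independencies are given. With one conditioning variable, our first formulation is the feasibility problem for perfect privacy, which is settled by a null space (Calmon et al., 2017; Rassouli and Gündüz, 2021). Rassouli et al. (2020) treat several variables under marginal independence constraints. Our second formulation follows the algebraic view of independence models (Garcia et al., 2005).

The tool for the first formulation is a theorem of Lovász (1977), which Lovász and Yemini (1982) applied to the rigidity of plane frameworks. What is new is its connection to total independence, and a symmetry that reduces its minimum over all partitions to a short explicit list. The same symmetry drives our dimension bound.

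## 2 Contexts and Tables

Let $U=\{a,b\}\cup W$, where $W=\{w_1,\dots,w_r\}$ and $r\ge1$. The variables $a$, $b$ and $w_i$ have $\alpha$, $\beta$ and $d_i$ values respectively. All these numbers are finite and at least 2. For $Z\subseteq W$, put

$$M_Z=\prod_{w_i\in Z}d_i,\qquad L_Z=\prod_{w_i\in Z}(d_i+1),$$

and write $M=M_W$ and $L=L_W$. Two disjoint sets of variables are totally independent if they are independent given every subset of the remaining variables.

**Definition** A *context* is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)$ in which $\sigma_i$ is either a value of $w_i$ or the symbol $*$, read "unobserved". It stands for the event that $w_i=\sigma_i$ whenever $\sigma_i\ne *$. The set of all $L$ contexts is denoted $\Gamma$. A *line* in direction $i$ consists of $d_i+1$ contexts that agree outside coordinate $i$.

**Definition** A *table* is a function from $\Gamma$ to a real vector space whose entries sum to zero along every line.

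The entries of a table at the $M$ contexts without stars are arbitrary, and they determine the others. Let $s(\sigma)$ be the number of stars in $\sigma$. A distribution $P$ over $U$ defines a table of $\alpha\times\beta$ matrices,

$$X(\sigma)_{jt}=(-1)^{s(\sigma)}P(a=j,\ b=t,\ \sigma).\tag{1}$$

The variables $a$ and $b$ are totally independent iff every $X(\sigma)$ has rank at most one.

The definition of a table does not distinguish $*$ from an ordinary value. Tables are therefore preserved by the group $G$ that permutes the $d_i+1$ symbols of each coordinate separately. This group does not preserve probability distributions, but it does preserve the linear algebra we need.

**Definition** Let $Q$ be a strictly positive distribution over $\{a\}\cup W$, with table $x(\sigma)_j=(-1)^{s(\sigma)}Q(a=j,\sigma)$. An *extension* of $Q$ is a distribution over $U$, for any finite $\beta$, whose marginal is $Q$. It is *admissible* if $a$ and $b$ are totally independent in it. We call $Q$ *rigid* if $b$ is independent of $\{a\}\cup W$ in every admissible extension.

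Let $K(Q)$ be the vector space of tables $y$ of the form $y(\sigma)=c_y(\sigma)x(\sigma)$, with $c_y(\sigma)$ a scalar. Its members are analogous to the parallel redrawings of a framework (Whiteley, 1996).

**Lemma 1** *An extension $P$ of $Q$ is admissible iff each column $y_t$ of the table (1) belongs to $K(Q)$. In that case $c_{y_t}(\sigma)=P(b=t\mid a=j,\sigma)$ for all $j$. Moreover, $Q$ is rigid iff $\dim K(Q)=1$.*

**Proof:** The columns of $X(\sigma)$ sum to $x(\sigma)\neq0$. Hence $X(\sigma)$ has rank one iff all its columns are multiples of $x(\sigma)$, and the multipliers are the stated probabilities. If $K(Q)$ is spanned by $x$, the multipliers are constant and $Q$ is rigid.

For any $y\in K(Q)$ and small $\eta>0$, the columns $x/2+\eta y$ and $x/2-\eta y$ define a strictly positive admissible extension in which $b$ is binary and

$$P(b=1\mid\sigma)=\tfrac12+\eta\,c_y(\sigma).\tag{2}$$

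If $y$ is not a multiple of $x$, this probability is not constant, so $Q$ is not rigid. $\square$

## 3 Rigidity and the Core

For $Z\subseteq W$, define

$$\rho_\alpha(Z)=L_{W\setminus Z}\,(\alpha M_Z-1).$$

The following theorem answers the first formulation for all numbers of values. Proofs of the theorems are deferred to the appendix.

**Theorem 2** *Among the sets that minimize $\rho_\alpha$ there is one, $R_\alpha$, that contains all the others. Put $k_\alpha=\alpha M-\rho_\alpha(R_\alpha)$. Every strictly positive distribution $Q$ over $\{a\}\cup W$ satisfies $\dim K(Q)\ge k_\alpha$. For Lebesgue almost every $Q$, the following hold.*

1. *$\dim K(Q)=k_\alpha$.*
2. *In every admissible extension, $b$ is totally independent of $\{a\}\cup R_\alpha$.*
3. *In some strictly positive admissible extension, $b$ is binary and interacts with every variable in $W\setminus R_\alpha$.*

**Definition** The set $R_\alpha$ is the *core* of $W$ for $\alpha$.

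The core is easy to find. For $w_i\notin Z$, expanding the definition gives

$$\rho_\alpha(Z\cup\{w_i\})\le\rho_\alpha(Z)\iff d_i\le\alpha M_Z.\tag{3}$$

Thus every variable outside the core has more than $\alpha M_{R_\alpha}$ values. It suffices to sort the variables by their numbers of values and compare the $r+1$ initial segments.

**Corollary 3** *If $R_\alpha=W$, then almost every $Q$ is rigid. If $R_\alpha\neq W$, then no strictly positive $Q$ is rigid, and almost every $Q$ has an extension in which $a$ and $b$ are totally independent but coupled. When all $d_i$ equal $d$, the core is $W$ if*

$$(\alpha-1)(d+1)^r\ \ge\ \alpha d^r-1,\tag{4}$$

*and is empty otherwise.*

**Proof:** Since $\rho_\alpha(W)=\alpha M-1$, we have $k_\alpha=1$ if $R_\alpha=W$, and $k_\alpha\ge2$ otherwise. The claims about rigidity follow from Lemma 1.

Almost every $Q$ admits no split into two nonempty independent sets. For such $Q$, an extension uncouples $a$ and $b$ only if $b$ is independent of all other variables. If $R_\alpha\ne W$, the extension in part 3 of Theorem 2 is therefore coupled.

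When all $d_i$ are equal, (3) shows that a nonempty core is all of $W$. Inequality (4) says that $\rho_\alpha(\emptyset)\ge\rho_\alpha(W)$. $\square$

For binary $a$, the least $r$ satisfying (4) is asymptotic to $d\ln2$:

| values per variable | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| variables needed | 1 | 3 | 4 | 4 | 5 | 8 | 15 |

By (3), almost every $Q$ is also rigid whenever no $w_i$ has more values than $a$.

For mixed domains the criterion is not monotone. Let $a$ be binary. If $W$ consists of two binary variables, the core is $W$. Adding a nine-valued variable destroys rigidity, because $\rho_2$ equals 70 on the binary pair and 71 on $W$. Adding a second nine-valued variable restores generic rigidity, the two numbers now being 700 and 647.

## 4 Typical Totally Independent Distributions

We now fix $\beta$ and let the whole distribution vary. By symmetry, assume $\alpha\le\beta$. Let $\mathcal T$ be the set of distributions over $U$ in which $a$ and $b$ are totally independent, with zero probabilities allowed. Let $\mathcal U\subseteq\mathcal T$ be the set in which they are totally uncoupled. Both sets are semialgebraic.

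**Definition** A property is *typical* in $\mathcal T$ if it fails only on a subset of dimension smaller than $\dim\mathcal T$.

A typical property has probability one under any prior that has a density with respect to the top-dimensional volume on $\mathcal T$.

The distributions in which $\{a\}\cup Z$ is independent of its complement have dimension $\alpha M_Z+\beta M_{W\setminus Z}-2$. This is largest for $Z=\emptyset$, so

$$\dim\mathcal U=\beta M+\alpha-2.$$

**Theorem 4** *If $R_\beta\ne W$, then*

$$\dim\mathcal T\ \ge\ \beta M-1+(\alpha-1)k_\beta\ >\ \dim\mathcal U.$$

*Hence $a$ and $b$ are typically coupled.*

The converse is false, so Theorem 2 does not by itself settle the second formulation. Let $W$ be a single ternary variable. For binary $a$ and $b$, Theorem 4 supplies a seven-dimensional family of coupled members of $\mathcal T$. Pass $a$ and $b$ through independent channels of rank two with three outputs each. Total independence is preserved. The images of the channels are two planes in $\mathbb R^3$, which can be recovered from the resulting distribution and contribute four more parameters. Thus for $\alpha=\beta=3$ we have $\dim\mathcal T\ge11>10=\dim\mathcal U$, although $R_3=W$.

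The next theorem bounds all coupled families, including those with nongeneric marginals, once there are enough variables.

**Theorem 5** *There is an absolute constant $d_0$ with the following property. Let $d=\max_i d_i$, and assume one of these conditions:*

1. *$\sum_i 1/d_i\ge 20+3\ln d$.*
2. *All $d_i$ equal $d$, $d\ge d_0$, and $r\ge1.15\,d$.*

*Then the members of $\mathcal T$ in which neither $a$ nor $b$ is independent of all the other variables form a set of dimension at most $\beta M-1$. Hence $\dim\mathcal T=\dim\mathcal U$, and $a$ and $b$ are typically totally uncoupled.*

Neither condition involves $\alpha$ or $\beta$. Together they give an absolute constant $C$ such that $r\ge Cd$ variables with $d$ values each always suffice.

For fixed $\beta$, Theorem 4 and Corollary 3 show that linear growth in $d$ is necessary. In particular, let $a$ and $b$ be binary and let $d$ be large. If $r\le0.69d$, then $(1+1/d)^r<e^{0.69}<2-d^{-r}$, and $a$ and $b$ are typically coupled. If $r\ge1.15d$, they are typically uncoupled. We have not determined the exact transition within this interval.

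## 5 Similarity Networks

In a similarity network (Heckerman, 1990), a separate local network is elicited for each of several pairs of diseases. The disease variable $a$ is then binary. A finding $b$ is omitted when the expert judges that it never helps to tell the two diseases apart. This judgment asserts total independence, whereas the construction calls for total uncoupledness.

Geiger and Heckerman justified the substitution when the findings are binary and the distribution is strictly positive. Corollary 3 justifies it for a finding with any finite number of values, provided that the other findings form their own core and their joint distribution with $a$ is generic.

The last proviso matters, because models with independence assumptions lie in a null set. One common assumption can be handled exactly.

**Theorem 6** *Let $Q$ be strictly positive, and let $W$ be partitioned into groups $W_1,\dots,W_m$ that are mutually independent given $a$. If $Q_l$ is the marginal of $Q$ on $\{a\}\cup W_l$, then*

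$$\dim K(Q)=\prod_{l=1}^m\dim K(Q_l).$$

Thus $Q$ is rigid iff every $Q_l$ is rigid. If the $Q_l$ are generic, this happens iff each group is its own core. For example, ternary findings give a rigid model when they come in generically dependent groups of three or more. They never give one when they are mutually independent given the disease, however many there are.

## 6 Summary

We have asked how often total independence implies total uncoupledness when variables have more than two values. For a variable added to a generic distribution, the answer is exact: the implication holds iff the core contains every conditioning variable. For a distribution that is generic subject to total independence, we have given sufficient conditions for each outcome. They agree to within a constant factor when $a$ and $b$ have fixed numbers of values and the other variables share a large number of values.

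Both arguments treat "unobserved" as one more value of each variable. The equations of total independence are symmetric in these $d_i+1$ symbols, even though probability distributions are not.

## Appendix

We use the following known result. The dimension formula is due to Lovász. Raz and Wigderson give a full proof for generic hyperplanes, and the uniqueness statement is their Corollary 3.2.

**Theorem 7** (Lovász, 1977; Raz and Wigderson, 2019) *Let $E_1,\dots,E_m$ be nonzero subspaces of the dual of a finite-dimensional real vector space $V$. For a partition $\Pi$ of $\{1,\dots,m\}$, put*

$$\rho(\Pi)=\sum_{S\in\Pi}\Big(\dim\sum_{i\in S}E_i-1\Big).$$

*For almost every $x\in V$, the subspaces $E_i\cap x^\perp$ span a space of dimension $\min_\Pi\rho(\Pi)$. Among the minimizing partitions, exactly one has the smallest number of blocks.*

For $Z\subseteq W$, let $\Pi_Z$ be the partition of $\Gamma$ in which two contexts share a block iff they agree outside $Z$.

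**Lemma 8** *Every partition of $\Gamma$ that is invariant under $G$ equals $\Pi_Z$ for some $Z$.*

**Proof:** Let $Z$ consist of those $w_i$ for which some equivalent contexts $\sigma,\tau$ have $\sigma_i\ne\tau_i$. Fix such $i,\sigma,\tau$. Coordinate $i$ has at least three symbols, so some permutation of them fixes $\sigma_i$ and moves $\tau_i$. It sends $\tau$ to a context $\tau'$ equivalent to $\sigma$, and hence to $\tau$. The contexts $\tau$ and $\tau'$ differ only in coordinate $i$. Since $G$ is transitive on such pairs, all such pairs are equivalent. Thus contexts that agree outside $Z$ are equivalent. The converse holds by the definition of $Z$. $\square$

**Proof of Theorem 2:** Let $V$ be the space of tables with entries in $\mathbb R^\alpha$, which has dimension $\alpha M$. Let $E_\sigma$ consist of the linear functionals that depend only on the entry at $\sigma$. For $S\subseteq\Gamma$, put $E_S=\sum_{\sigma\in S}E_\sigma$. Its dimension is that of the space of restrictions of tables to $S$.

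For a partition $\Pi$ of $\Gamma$, let $K_\Pi$ consist of those $y\in K(Q)$ for which $c_y$ is constant on every block. This is the annihilator of $\sum_{S\in\Pi}(E_S\cap x^\perp)$. Hence, for every strictly positive $Q$,

$$\dim K_\Pi\ge\alpha M-\rho(\Pi).\tag{5}$$

Apply Theorem 7 to each of the finitely many families $(E_S)_{S\in\Pi}$. Since $x^\perp$ is unchanged by scaling $x$, almost every $Q$ satisfies, for all $\Pi$,

$$\dim K_\Pi=\alpha M-\min\{\rho(\Pi'):\Pi'\text{ equals or is coarser than }\Pi\}.\tag{6}$$

The restriction of a table to a block of $\Pi_Z$ is a table over $Z$. Every table over $Z$ arises in this way: multiply it by a scalar table over $W\setminus Z$ that equals 1 at the position of the block. There are $L_{W\setminus Z}$ blocks, so $\rho(\Pi_Z)=\rho_\alpha(Z)$.

The function $\rho$ is invariant under $G$. Therefore its unique minimizer with the fewest blocks is invariant, and by Lemma 8 it is $\Pi_R$ for some $R$. In particular, $R$ minimizes $\rho_\alpha$. Put $k=\alpha M-\rho_\alpha(R)$. By (5), $\dim K(Q)\ge k$ for every strictly positive $Q$.

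Now let $Q$ satisfy (6). Taking $\Pi$ to be the partition into singletons gives $\dim K(Q)=k$. By (5),

$$K(Q)=K_{\Pi_Z}\quad\text{for every minimizer }Z\text{ of }\rho_\alpha.\tag{7}$$

Next, let $w_i\notin R$. We claim that some $c_y$ depends on coordinate $i$. Otherwise, by (7), $K(Q)=K_{\Pi_{R\cup\{w_i\}}}$. Then (6) gives a minimizer of $\rho$ with fewer blocks than $\Pi_R$, which is impossible. This claim and (7) show that every minimizer of $\rho_\alpha$ is contained in $R$. So $R_\alpha=R$ exists, and part 1 follows.

By (7) and Lemma 1, in an admissible extension $P(b=t\mid a=j,\sigma)$ depends neither on $j$ nor on the coordinates of $\sigma$ in $R$. Thus $b$ is independent of $\{a\}\cup R$ given any subset of $W\setminus R$. This is part 2.

Finally, a real vector space is not a finite union of proper subspaces. By the claim, we can therefore choose a single $y\in K(Q)$ for which $c_y$ depends on every coordinate outside $R$. In the extension (2), for each $w_i\notin R$, the probability $P(b=1\mid\sigma)$ varies along some line in direction $i$. Hence $b$ and $w_i$ are dependent given the values observed on that line. This is part 3. $\square$

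**Proof of Theorem 4:** Exchange the roles of $a$ and $b$ in Lemma 1 and Theorem 2. The strictly positive distributions $Q$ over $\{b\}\cup W$ form a set of dimension $\beta M-1$, and each has $\dim K(Q)\ge k_\beta\ge2$.

Choose $y_1,\dots,y_{\alpha-1}\in K(Q)$ freely near $x/\alpha$, and put $y_\alpha=x-\sum_{j<\alpha}y_j$. Distinct choices give distinct members of $\mathcal T$ with marginal $Q$. Thus the fiber of $\mathcal T$ over each such $Q$ has dimension at least $(\alpha-1)k_\beta$, and the bound follows. $\square$

The proof of Theorem 5 needs a way to bound the dimension of a space of tables.

**Definition** A *random box* is generated as follows. Choose $\omega\in\Gamma$ uniformly. For each $i$, independently choose $\omega'_i$ uniformly among the $d_i$ symbols other than $\omega_i$. Independently of these choices, form $J\subseteq\{1,\dots,r\}$ by including each $i$ independently with probability $1/d_i$. For $H\subseteq J$, let $\omega^H$ be $\omega$ with $\omega_i$ replaced by $\omega_i'$ for all $i\in H$. The box is $B=\{\omega^H:H\subseteq J\}$.

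**Lemma 9** *Let $T$ be a finite-dimensional vector space of tables. Let $S_\sigma$ be subspaces such that $Y(\sigma)\in S_\sigma$ for all $Y\in T$ and all $\sigma$. Then*

$$\dim T\le M\cdot\mathbb E\Big[\dim\bigcap_{\sigma\in B}S_\sigma\Big].$$

**Proof:** Order the symbols of each coordinate. Call a context *inner* if none of its symbols is last. There are $M$ inner contexts. Since lines sum to zero, $Y(\sigma)$ is, up to sign, the sum of $Y$ over the inner contexts that agree with $\sigma$ wherever the symbol of $\sigma$ is not last. In particular, the inner entries determine $Y$.

List the inner contexts lexicographically. For inner $\omega$, let $J$ be the set of coordinates in which $\omega_i$ is next to last, and let $\omega_i'$ be the last symbol. If $Y$ vanishes at all inner contexts preceding $\omega$, the sum just described gives $Y(\omega^H)=\pm Y(\omega)$ for all $H\subseteq J$. Hence $Y(\omega)\in\bigcap_{H\subseteq J}S_{\omega^H}$.

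Imposing the conditions $Y(\omega)=0$ one after another therefore gives

$$\dim T\le\sum_{\omega\text{ inner}}\dim\bigcap_{H\subseteq J}S_{\omega^H}.$$

Choose the orders uniformly at random, and then choose $\omega$ uniformly among the inner contexts. The triple $(\omega,\omega',J)$ has the distribution in the definition, so averaging proves the lemma. $\square$

**Lemma 10** *A nonzero table has at least $2^r$ nonzero entries. Moreover, for $A\subseteq\Gamma$ and $d=\max_i d_i$,*

$$e(A):=\Pr(\omega\in A,\ B\not\subseteq A)\ \ge\ \frac{\min(|A|,\,L-|A|)}{2dL}.$$

**Proof:** The first statement is the familiar minimum distance of a product of parity-check codes. The slices in the last coordinate sum to zero, so at least two are nonzero, and induction applies.

For the second, the transition from $\omega$ to $\omega^J$ is a tensor product of symmetric stochastic matrices. The $i$th has the simple eigenvalue 1, and its other eigenvalues equal $1-(d_i+1)/d_i^2$, which lies in $[0,1-1/d]$. The product thus has spectral gap at least $1/d$. Applying this to the indicator of $A$ gives

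$$e(A)\ge\Pr(\omega\in A,\ \omega^J\notin A)\ge\frac1d\cdot\frac{|A|}L\Big(1-\frac{|A|}L\Big),$$

which implies the bound. $\square$

**Proof of Theorem 5:** Put $\mu=\sum_i1/d_i$ and $\Lambda=4dL/M$. Either hypothesis gives

$$\Lambda\le2^r.\tag{8}$$

Indeed, $2^rM/L\ge(4/3)^r$. Under the first hypothesis, $r\ge2\mu$ gives $(4/3)^r\ge e^{\mu/3}\ge4d$. Under the second, $(4/3)^r\ge4d$ when $d_0$ is large.

Consider the tables (1) of the distributions described in the theorem, together with their positive multiples. We must show that this cone has dimension at most $\beta M$.

*Step 1: Classes.* When $X(\sigma)\ne0$, let $f(\sigma)\subseteq\mathbb R^\alpha$ and $g(\sigma)\subseteq\mathbb R^\beta$ be its column and row spaces, both one-dimensional. If $f$ were constant, $a$ would be independent of all other variables. The same holds for $g$ and $b$. So neither is constant. Call the level sets of $f$ and of $g$ *classes*, regarding classes of the two kinds as distinct.

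The cone is semialgebraic. It is therefore a finite union of smooth manifolds on each of which the zero entries and the classes are fixed. Let $T$ be the tangent space of one such manifold at a point $X$. Its members are tables, and it suffices to prove $\dim T\le\beta M$.

Every class $A$ satisfies $L-|A|\ge2^r$. For an $f$-class, reduce the columns of $X$ modulo the value of $f$ on $A$. The result is a nonzero table that vanishes on $A$, so Lemma 10 applies. For a $g$-class, use rows.

Call a class *heavy* if $e(A)\ge2/M$, and *light* otherwise. By Lemma 10, a light class has $\min(|A|,L-|A|)<\Lambda$. By (8), it follows that

$$|A|<\Lambda\quad\text{for every light class }A.\tag{9}$$

Call a context *free* if its entry is nonzero and both its classes are light.

*Step 2: Local subspaces.* Let $n$ be the number of heavy classes. Let $T'\subseteq T$ consist of the directions in which the value of $f$ on each heavy $f$-class, and of $g$ on each heavy $g$-class, has derivative zero. These values lie in projective spaces of dimension at most $\beta-1$. Hence

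$$\dim T\le\dim T'+(\beta-1)n.\tag{10}$$

For $X(\sigma)\ne0$, the tangent space to the rank-one matrices at $X(\sigma)$ is

$$N_\sigma=f(\sigma)\otimes\mathbb R^\beta+\mathbb R^\alpha\otimes g(\sigma),$$

of dimension $\alpha+\beta-1$. Define $S_\sigma$ by starting with $N_\sigma$, intersecting it with $f(\sigma)\otimes\mathbb R^\beta$ if the $f$-class of $\sigma$ is heavy, and intersecting it with $\mathbb R^\alpha\otimes g(\sigma)$ if the $g$-class is heavy. If $X(\sigma)=0$, put $S_\sigma=0$.

Then $Y(\sigma)\in S_\sigma$ for all $Y\in T'$. With $D=\dim\bigcap_{\sigma\in B}S_\sigma$, Lemma 9 gives

$$\dim T'\le\beta M+M\,\mathbb E[D-\beta].\tag{11}$$

In suitable bases, $N_\sigma$ consists of the matrices supported on one row and one column. This gives three facts.

- (A) A nonzero matrix $u\otimes v$ lies in $N_\sigma$ iff $u\in f(\sigma)$ or $v\in g(\sigma)$.
- (B) If $f(\sigma)\ne f(\tau)$, then $(f(\sigma)\otimes\mathbb R^\beta)\cap N_\tau$ has dimension 1. The corresponding statement holds for $g$.
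- (C) Suppose $f(\sigma)\ne f(\tau)$. If $g(\sigma)=g(\tau)$, then $N_\sigma\cap N_\tau$ has dimension $\alpha$. Otherwise it is the plane $f(\sigma)\otimes g(\tau)+f(\tau)\otimes g(\sigma)$.

If $B$ contains a context with zero entry, then $D=0$. Together with (B), this shows that $D\le1$ whenever $B$ meets a heavy class without being contained in it.

*Step 3: Boxes whose base $\omega$ is not free.* Here $D\le\dim S_\omega\le\beta$. If $\omega$ belongs to a heavy class that does not contain $B$, then $D\le1$. Each context belongs to at most two classes, so this event has probability at least $\frac12\sum_{A\text{ heavy}}e(A)\ge n/M$. Therefore

$$M\,\mathbb E\big[(D-\beta)\mathbf 1_{\omega\text{ not free}}\big]\le-(\beta-1)n.$$

By (10) and (11), it remains to prove

$$\mathbb E\big[(D-\beta)\mathbf 1_{\omega\text{ free}}\big]\le0.\tag{12}$$

*Step 4: Boxes whose base is free.* Suppose $\omega$ is free and $D\ge2$. By the end of Step 2, every context in $B$ is free, so $S_\sigma=N_\sigma$ on $B$. We claim that either $g$ is constant on $B$ or $f$ takes at most two values on $B$.

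To see this, assume that neither function is constant. Then some $\sigma,\tau\in B$ differ in both $f$ and $g$. By (C), every $N_\upsilon$ with $\upsilon\in B$ contains $f(\sigma)\otimes g(\tau)$ and $f(\tau)\otimes g(\sigma)$. If $f(\upsilon)$ were a third value, (A) would give $g(\tau)=g(\upsilon)=g(\sigma)$, a contradiction. This proves the claim. Note also that, by (C), $D>\beta$ forces $f$ to be constant on $B$.

Let $\mathcal E$ be the event that $\omega$ is free and that either $|J|\ge2$ and $D\ge2$, or $|J|=1$ and $D>\beta$. We always have $D-\beta\le\beta-1$. Hence, when $\omega$ is free,

$$D-\beta\le(\beta-1)\big(\mathbf 1_{J=\emptyset}-\mathbf 1_{|J|\ge2}+2\cdot\mathbf 1_{\mathcal E}\big).\tag{13}$$

To bound $\Pr(\mathcal E)$, assign each element of $J$ independently and uniformly to one of three sets $J_1,J_2,J_3$. Put $\tau_s=\omega^{J_s}$. Consider the following four events:

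- for each of the three pairs $s<t$: $\tau_s$ is free, and $\tau_t$ is a different context in the same $f$-class;
- $\tau_1$ is free, and $\tau_2$ is a different context in the same $g$-class.

Fix $\omega,\omega',J$ for which $\mathcal E$ occurs. If $|J|\ge2$, the three contexts are distinct with probability $1-3^{1-|J|}\ge2/3$, and then one of the four events occurs by the claim. If $|J|=1$, two of the contexts are distinct and $f$ is constant on $B$, so again one of the events occurs. Thus $\Pr(\mathcal E)$ is at most $3/2$ times the sum of the four probabilities.

Each $\tau_s$ is uniform on $\Gamma$. Given $\tau_s$, the context $\tau_t$ is obtained by changing each coordinate $i$ independently, with probability $p_i=2/(3d_i)$, to a uniformly chosen other symbol. Put $u_i=(1-p_i)^2$ and $v_i=p_i^2/d_i$. Then

$$\sum_{\tau\ne\sigma}\Pr(\tau_t=\tau\mid\tau_s=\sigma)^2=\prod_i(u_i+v_i)-\prod_iu_i.$$

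Let $\phi=\Pr(\omega\text{ is free})$. By (9) and the Cauchy–Schwarz inequality, each of the four events has probability at most $\varepsilon\phi$, where

$$\varepsilon^2=\Lambda\Big(\prod_i(u_i+v_i)-\prod_iu_i\Big).$$

Hence $\Pr(\mathcal E)\le6\varepsilon\phi$. Since $J$ is independent of $\omega$, (13) yields (12) provided that $2\Pr(J=\emptyset)+\Pr(|J|=1)+12\varepsilon\le1$, that is,

$$\prod_i\Big(1-\frac1{d_i}\Big)\cdot\Big(2+\sum_i\frac1{d_i-1}\Big)+12\varepsilon\le1.\tag{14}$$

*Step 5: Verification of (14).* With $z=1/d_i\le1/2$,

$$(1+z)(u_i+v_i)=1-\frac z3-\frac{4z^2}9\,(2-2z-z^2)\le e^{-z/3}.$$

Also $u_i\ge4/9$, so $v_i/(u_i+v_i)\le d_i^{-3}$. Since $\Lambda=4d\prod_i(1+1/d_i)$, we obtain

$$\varepsilon^2\le4d\,e^{-\mu/3}\Big(1-\prod_i\frac{u_i}{u_i+v_i}\Big)\le4d\,e^{-\mu/3}\min\Big(1,\sum_id_i^{-3}\Big).$$

Under the first hypothesis, $12\varepsilon\le24e^{-10/3}<0.86$. The first term of (14) is at most $e^{-\mu}(2+2\mu)<0.01$. So (14) holds.

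Under the second hypothesis, $\mu\ge1.15$ and $\varepsilon^2\le4\mu e^{-\mu/3}/d\le5/d$. The function $e^{-\mu}(2+\mu)$ is decreasing and is below $0.998$ at $\mu=1.15$. The left side of (14) is therefore at most

$$0.998\,\frac d{d-1}+12\sqrt{5/d},$$

which is less than 1 when $d_0$ is large.

In both cases $\dim T\le\beta M$. Normalizing the total probability lowers the dimension by one, and $\beta M-1<\dim\mathcal U$. $\square$

**Proof of Theorem 6:** Let $\mathcal C$ be the space of scalar tables. Let $x_j$ be the $j$th component of the table of $Q$. It has no zero entries. The map $y\mapsto c_y$ identifies $K(Q)$ with $\bigcap_jx_j^{-1}\mathcal C$, where multiplication is entrywise.

The set $\Gamma$ is the product of the context sets of the groups, and $\mathcal C=\bigotimes_l\mathcal C_l$, where $\mathcal C_l$ is the space of scalar tables over $W_l$. By conditional independence, $x_j$ is a nonzero multiple of $\bigotimes_lx_{j,l}$, where $x_{j,l}$ is the corresponding component for $Q_l$. Intersections of tensor products of subspaces can be taken factor by factor, so

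$$\bigcap_jx_j^{-1}\mathcal C=\bigcap_j\bigotimes_lx_{j,l}^{-1}\mathcal C_l=\bigotimes_l\bigcap_jx_{j,l}^{-1}\mathcal C_l.$$

Taking dimensions completes the proof. $\square$
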